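\documentclass[11pt,draftcls,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Entropy-Regularized POMDPs of Bounded Rank: High-Precision Solutions and an NP-Hardness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\boldmath
We study finite partially observed Markov decision processes (POMDPs) regularized by state, observation, and control entropies with three weights of arbitrary sign.
When the control-entropy weight is negative, we prove that the value function is analytic in logarithmic belief coordinates, without positivity or mixing assumptions.
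If the filter's update matrices also have rank at most a fixed $r$ (for example, if there are $r$ states), then $O(\log^{2r-2}(1/\epsilon))$ base points yield an $\epsilon$-optimal policy.
The running time is polynomial in the input length, $\log(1/\epsilon)$, the mean horizon, and the ratio of the stage costs to the discounted control-entropy weight.
For every nonnegative control-entropy weight, polynomial dependence on $1/\epsilon$ is attainable at fixed rank, but polynomial dependence on $\log(1/\epsilon)$ would imply $\mathrm{P}=\mathrm{NP}$, even with two states and two controls.
\end{abstract}

\section{Introduction}

Entropy costs in partially observed Markov decision processes (POMDPs) appear with both signs.
Entropies are penalized to make states easier to estimate and observations easier to compress \cite{MN,MN2,Araya,Satsangi}.
They are rewarded to conceal trajectories \cite{MN2,Savas}, to encourage exploration \cite{Haarnoja}, and to limit the information that a controller uses \cite{Rubin}.
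In this paper, we ask how the weights on such entropies affect the precision to which the resulting problems can be solved efficiently.

Molloy and Nair \cite{MN} introduced \emph{entropy-regularized} POMDPs (ERPOMDPs), in which the smoother entropy has weight $\beta\geq0$ and the input-output entropy has weight $\lambda\geq0$.
They proved that ERPOMDPs are Markov decision processes (MDPs) in the belief state, with costs that are concave in general and linear when $\beta=\lambda$.
Negative $\beta$ with $\lambda=0$ is treated in \cite{MN2}.
Both works use the piecewise-linear concave (PWLC) approximations of \cite{Araya}.
With $N_x$ states and a set $\Xi$ of base points, the error bound of \cite[Section III-D]{MN} decays no faster than $|\Xi|^{-\kappa_2/(N_x-1)}$, where $\kappa_2<1$.
An infinite-horizon POMDP then remains to be solved, as it does when $\beta=\lambda$.

Solving POMDPs is hard in general \cite{PT}, and guarantees have been obtained under small covering numbers \cite{Hsu}, observability \cite{GMR}, and decodability \cite{Dobson}.
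Rewarding the entropy of the controls is known to replace the minimum in Bellman's equation by a smooth function \cite{Ziebart,Haarnoja}, and this has been combined with point-based POMDP solvers \cite{Delecki}.
For general MDPs accessed through a simulator, this smoothness gives accuracy $\epsilon$ from $\tilde O(\epsilon^{-4})$ samples \cite{Grill}, and more recently from $\tilde O(\epsilon^{-3})$ samples \cite{Dam}.
None of these results gives a running time polynomial in $\log(1/\epsilon)$ for general POMDPs with a fixed number of states.

Our main contribution is to determine the weights for which such a running time is possible.
We give the control part of the input-output entropy its own weight $\nu$, so that the problem of \cite{MN} is the case $\nu=\lambda\geq0$, $\beta\geq0$.
We measure partial observability by the largest rank $r\leq N_x$ of the filter's update matrices.
After extending the belief MDP reformulation to all real $\beta,\lambda,\nu$, we prove the following.
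\begin{enumerate}
\item If $\nu<0$, the value function of every finite model is analytic on an explicit complex strip (Theorem \ref{thm:analytic}). For $r\geq2$, this leads to errors of order $\exp(-\kappa|\Xi|^{1/(2r-2)})$ in both the value and the policy, where $\kappa>0$ depends on the problem (Theorem \ref{thm:rate}).
\item For fixed $r$ and any number of states, the running time is polynomial in $\log(1/\epsilon)$ if $\nu<0$, and in $1/\epsilon$ if $\nu\geq0$. It is also polynomial in the input length, the mean horizon, and a normalized cost scale (Theorem \ref{thm:algorithm}).
\item Unless $\mathrm P=\mathrm{NP}$, polynomial dependence on $\log(1/\epsilon)$ is impossible for each $\nu\geq0$, already with two states. It is also impossible for each $\nu<0$ if the rank is unrestricted (Theorem \ref{thm:hard}).
\end{enumerate}
The exponential gain in precision thus holds for all $\beta$ and $\lambda$, but requires $\nu<0$.
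For the two-weight objective of \cite{MN}, it is available exactly on the half-plane $\lambda<0$, provided that $\mathrm P\neq\mathrm{NP}$.

Section \ref{sec:problem} states the problem and Section \ref{sec:reform} reformulates it.
Section \ref{sec:negative} treats the case $\nu<0$, and Section \ref{sec:complexity} establishes the complexity threshold.
Interpretations and conclusions follow in Sections \ref{sec:interp} and \ref{sec:conclusion}.

\emph{Notation:}
We write $X^T\triangleq(X_0,\ldots,X_T)$, and use $H$ for entropy and $I(\cdot\,;\cdot)$ for mutual information.
The entropy of a probability mass function (pmf) $a$ is $H(a)$.
Logarithms are natural, which rescales the weights of \cite{MN} by a positive constant, and $\Log$ is the principal complex logarithm.
The all-ones vector is $\mathbf 1$, and $\sinc v\triangleq\sin(\pi v)/(\pi v)$.
The symbol $\kappa_r$ denotes a constant that depends only on $r$ and may change between occurrences.

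\section{Problem Formulation}
\label{sec:problem}

Let the states $X_k$, controls $U_k$, and observations $Y_k$ take values in finite sets $\mathcal X$, $\mathcal U$, and $\mathcal Y$ of sizes $N_x$, $N_u$, and $N_y$.
The pmf of $(X_0,Y_0)$ is given, and the system evolves according to the kernels
\begin{align*}
A^{x,\bar x}(u)&\triangleq p(X_{k+1}=x\,|\,X_k=\bar x,U_k=u),\\
B^{x,y}(u)&\triangleq p(Y_{k+1}=y\,|\,X_{k+1}=x,U_k=u).
\end{align*}
A policy $\mu$ draws $U_k$ from a pmf $\mu_k$ that depends on $(Y^k,U^{k-1})$.
The horizon $T$ is independent of the system, with $P(T=t)=(1-\gamma)\gamma^t$ for $t\geq0$ and some $0<\gamma<1$.

Given real costs $c$ and $c_T$, let $J_\mu^T\triangleq E_\mu[c_T(X_T)+\sum_{k=0}^{T-1}c(X_k,U_k)]$.
The causally conditioned entropies \cite{Kramer} of the observations and controls are
\begin{align*}
H_\mu(Y^T\|U^{T-1})&\triangleq\sum_{k=0}^{T}H_\mu(Y_k|Y^{k-1},U^{k-1}),\\
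H_\mu(U^{T-1}\|Y^{T-1})&\triangleq\sum_{k=0}^{T-1}H_\mu(U_k|Y^k,U^{k-1}).
\end{align*}
For $\beta,\lambda,\nu\in\mathbb R$, we consider the problem of finding $F^*\triangleq\inf_\mu F_\mu$, where
\begin{align}
\label{eq:problem}
\begin{split}
F_\mu\triangleq E_T\big[&J_\mu^T+\beta H_\mu(X^T|Y^T,U^{T-1})\\
&+\lambda H_\mu(Y^T\|U^{T-1})+\nu H_\mu(U^{T-1}\|Y^{T-1})\big].
\end{split}
\end{align}
The two causally conditioned entropies sum to the input-output entropy $H_\mu(Y^T,U^{T-1})$ \cite[Lemma III.1]{MN}.
Setting $\nu=\lambda$ therefore gives the ERPOMDP objective.

Let $M_{uy}$ be the nonnegative matrix with entries $M_{uy}(x,\bar x)\triangleq B^{x,y}(u)A^{x,\bar x}(u)$.
We define the \emph{rank} of the model as
\begin{align*}
r\triangleq\max_{u,y}\rank M_{uy}.
\end{align*}
It is at most $\max_u\rank A(u)\leq N_x$.
It is also at most the largest number of states compatible with a single control and observation.
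Fully observed MDPs thus have $r=1$, and a model with mixed observability \cite{Ong} has rank at most the number of values of its hidden component.

In statements about running times, the data of \eqref{eq:problem} are rational and written in binary.
An algorithm \emph{solves \eqref{eq:problem} to accuracy} $\epsilon\in(0,1)$ if it returns a number within $\epsilon$ of $F^*$ and a policy $\hat\mu$ with $F_{\hat\mu}\leq F^*+\epsilon$.
The policy is a procedure that maps the current belief state to a pmf on $\mathcal U$.
Time bounds apply both to its construction and to each call, with the belief counted as part of the input.

\section{Belief MDP Reformulation for Arbitrary Weights}
\label{sec:reform}

This section derives the Bellman equation for \eqref{eq:problem}.
The derivation combines the entropy identities of \cite{MN} with the usual maximum-entropy backup \cite{Ziebart,Haarnoja}.

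\subsection{Belief-State Form of the Cost}

Let $\Delta$ be the set of pmfs on $\mathcal X$, and let the belief state $\pi_k\in\Delta$ be the pmf of $X_k$ given $(Y^k,U^{k-1})$.
Then $\pi_{k+1}=\Pi(\pi_k,U_k,Y_{k+1})$, where
\begin{align*}
p(y|\pi,u)\triangleq\mathbf 1'M_{uy}\pi,\qquad
\Pi(\pi,u,y)\triangleq\frac{M_{uy}\pi}{p(y|\pi,u)}.
\end{align*}
Sums over $y$ will omit observations of probability zero.
Let $h(\pi,u)$ be the entropy of $p(\cdot|\pi,u)$, and let $\tilde c(\bar x,u)$ be the entropy of the pmf $(x,y)\mapsto M_{uy}(x,\bar x)$.
Define
\begin{align*}
\ell(x,u)&\triangleq(1-\gamma)c_T(x)+\gamma c(x,u)+\gamma\beta\tilde c(x,u),\\
g(\pi,u)&\triangleq\langle\pi,\ell(\cdot,u)\rangle+\gamma(\lambda-\beta)h(\pi,u),\\
\bar g&\triangleq\|\ell\|_\infty+|\lambda-\beta|(3+\log N_y),
\end{align*}
so that $|g|\leq\bar g$, and let $F_0\triangleq\beta H(X_0|Y_0)+\lambda H(Y_0)$.

\begin{lemma}
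\label{lem:additive}
For all $\beta,\lambda,\nu\in\mathbb R$ and every policy $\mu$,
\begin{align}
\label{eq:additive}
F_\mu=F_0+E_\mu\left[\sum_{k=0}^\infty\gamma^k\big(g(\pi_k,U_k)+\gamma\nu H(\mu_k)\big)\right].
\end{align}
\end{lemma}
\begin{IEEEproof}
For fixed $T$, the definitions give
\begin{align*}
H_\mu(Y^T\|U^{T-1})&=H(Y_0)+E_\mu\sum_{k<T}h(\pi_k,U_k),\\
H_\mu(U^{T-1}\|Y^{T-1})&=E_\mu\sum_{k<T}H(\mu_k).
\end{align*}
By \cite[Lemma IV.1]{MN},
\begin{align*}
H_\mu(X^T,Y^T,U^{T-1})=H(X_0,Y_0)+H_\mu(U^{T-1}\|Y^{T-1})+E_\mu\sum_{k<T}\tilde c(X_k,U_k).
\end{align*}
Subtracting the input-output entropy shows that the smoother entropy equals
$H(X_0|Y_0)+E_\mu\sum_{k<T}[\tilde c(X_k,U_k)-h(\pi_k,U_k)]$.
We substitute these expressions into \eqref{eq:problem} and use $P(T=k)=(1-\gamma)\gamma^k$ and $P(T>k)=\gamma^{k+1}$.
All stage terms are bounded, so the sums may be interchanged.
\end{IEEEproof}

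\subsection{Bellman's Equation}

For $q\in\mathbb R^{N_u}$, let $S(q)$ be the minimum of $\langle a,q\rangle+\gamma\nu H(a)$ over pmfs $a$ on $\mathcal U$.
If $\nu\geq0$, then $S(q)=\min_uq(u)$, attained at a point mass.
If $\nu<0$, then with the \emph{temperature} $\tau\triangleq\gamma|\nu|$,
\begin{align*}
S(q)=-\tau\log\sum_ue^{-q(u)/\tau},
\end{align*}
attained at $a(u)\propto e^{-q(u)/\tau}$.
In both cases, $|S(q)-S(\tilde q)|\leq\|q-\tilde q\|_\infty$.

\begin{theorem}
\label{thm:mdp}
For all $\beta,\lambda,\nu\in\mathbb R$, there is a unique bounded $V:\Delta\to\mathbb R$ with
\begin{align}
\label{eq:bellman}
V(\pi)=S(Q(\pi,\cdot)),\qquad
Q(\pi,u)\triangleq g(\pi,u)+\gamma\sum_yp(y|\pi,u)V(\Pi(\pi,u,y)).
\end{align}
Moreover, $F^*=F_0+E[V(\pi_0)]$, and every policy satisfies
\begin{align}
\label{eq:regret}
F_\mu-F^*=E_\mu\left[\sum_{k=0}^\infty\gamma^k\big(\langle\mu_k,Q(\pi_k,\cdot)\rangle+\gamma\nu H(\mu_k)-V(\pi_k)\big)\right].
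\end{align}
A stationary policy that attains $S(Q(\pi,\cdot))$ at each belief is optimal.
\end{theorem}
\begin{IEEEproof}
The right side of \eqref{eq:bellman} defines a $\gamma$-contraction on bounded functions, which gives existence and uniqueness.
Given $(Y^k,U^{k-1})$, the expectation of $g(\pi_k,U_k)+\gamma V(\pi_{k+1})$ is $\langle\mu_k,Q(\pi_k,\cdot)\rangle$.
By Lemma \ref{lem:additive}, the right side of \eqref{eq:regret} therefore telescopes to $F_\mu-F_0-E[V(\pi_0)]$.
Its summands are nonnegative, and they vanish under the stated policy.
\end{IEEEproof}

For $\beta\geq0$ and $\nu=\lambda\geq0$, Theorem \ref{thm:mdp} recovers the optimality of deterministic belief-state policies in \cite[Theorem III.1]{MN}.
The cost $g$ is linear when $\beta=\lambda$, as in \cite[Theorem IV.1]{MN}.

\section{Special Case of a Negative Control-Entropy Weight}
\label{sec:negative}

Throughout this section $\nu<0$, while $\beta$, $\lambda$, and the kernels are arbitrary.
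We first establish the regularity of $V$, and then exploit it by interpolation.
Let
\begin{align}
\label{eq:constants}
K\triangleq\frac{\bar g+\tau(2+\log N_u)}{1-\gamma},\qquad
\theta\triangleq\frac{(1-\gamma)\tau}{9K}.
\end{align}
Then $\|V\|_\infty\leq K$, $\max\{\bar g,\tau\}\leq K$, and $\theta\leq1/18$.

\subsection{Structural Results}

The following estimate will let us move beliefs away from the boundary of a simplex.

\begin{lemma}
\label{lem:holder}
For all $\pi,\tilde\pi\in\Delta$, we have $|V(\pi)-V(\tilde\pi)|\leq4K\|\pi-\tilde\pi\|_1^{1/2}$.
\end{lemma}
\begin{IEEEproof}
Take $Y_0$ constant and $X_0\sim\pi$, and let $V_\mu(\pi)$ be the expectation in \eqref{eq:additive}.
Then $V=\inf_\mu V_\mu$ by Theorem \ref{thm:mdp}.
Fix $\mu$ as a function of the observations and controls, and write $V_\mu=L_\mu+\gamma(\lambda-\beta)W_\mu$, where
\begin{align*}
W_\mu(\pi)\triangleq\sum_{k=0}^\infty\gamma^kH_\mu(Y_{k+1}|Y^k,U^k)\in\left[0,\frac{\log N_y}{1-\gamma}\right].
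\end{align*}
The remaining part $L_\mu$ is linear in $\pi$, and $|L_\mu|\leq(\|\ell\|_\infty+\tau\log N_u)/(1-\gamma)$.

Suppose that $\pi=(1-s)\pi^0+s\pi^1$.
Draw $X_0$ from $\pi^Z$, where $Z$ is a hidden Bernoulli variable of mean $s$.
By the chain rule,
\begin{align*}
W_\mu(\pi)-(1-s)W_\mu(\pi^0)-sW_\mu(\pi^1)=\sum_{k=0}^\infty\gamma^kI(Z;Y_{k+1}|Y^k,U^k)\in[0,H(Z)].
\end{align*}
Since $H(Z)\leq s\log(1/s)+s\leq2\sqrt s$, these bounds give $|V_\mu(\pi)-V_\mu(\pi^0)|\leq2K\sqrt s$.
Taking infima gives the same bound for $V$.

Finally, let $s=\|\pi-\tilde\pi\|_1/2$.
Both $\pi$ and $\tilde\pi$ have a decomposition as above with the same $\pi^0$, determined by $(1-s)\pi^0=\min\{\pi,\tilde\pi\}$ (and arbitrary if $s=1$).
The triangle inequality gives the lemma.
\end{IEEEproof}

Each value iterate for \eqref{eq:bellman} is analytic in the interior of $\Delta$, but their limit need not inherit this unless they extend to a common complex domain.
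The filter need not contract, so we cannot obtain such a domain from filter stability.
We use instead that a nonnegative combination of complex numbers stays in any narrow sector containing them.
This property applies both to the filter and to the sum of exponentials in $S$.

\begin{theorem}
\label{thm:analytic}
Let $\nu<0$, let $v_1,\ldots,v_d\in\Delta$ be any beliefs, and define
\begin{align}
\label{eq:chart}
\pi(t)\triangleq\frac{\sum_{j=1}^de^{t_j}v_j}{\sum_{j=1}^de^{t_j}},\qquad t\in\mathbb R^d.
\end{align}
Then $t\mapsto V(\pi(t))$ extends to a holomorphic function of modulus at most $2K$ on
\begin{align*}
\Omega\triangleq\{t\in\mathbb C^d:|\im t_j|<\theta\text{ for all }j\}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: Probabilities.}
Let $\phi(t)=\sum_ja_je^{t_j}$ with coefficients $a_j\geq0$ that are not all zero.
For $t\in\Omega$, the ratio $\phi(t)/\phi(\re t)$ is a convex combination of the numbers $e^{\mathrm i\im t_j}$, so it lies within $\theta$ of $1$.
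Hence any quotient $\psi$ of two such functions is holomorphic on $\Omega$ and satisfies
\begin{align}
\label{eq:ratio}
\psi(t)=\psi(\re t)(1+\delta),\qquad|\delta|\leq\frac{2\theta}{1-\theta}\leq3\theta\leq\frac16.
\end{align}

For a word $w=u_1y_1\cdots u_ky_k$, let $z_w(t)\triangleq M_{u_ky_k}\cdots M_{u_1y_1}\sum_je^{t_j}v_j$.
We consider only words for which $z_w$ is not identically zero, and put
\begin{align*}
\pi_w\triangleq\frac{z_w}{\mathbf 1'z_w},\qquad p_{wuy}\triangleq\frac{\mathbf 1'z_{wuy}}{\mathbf 1'z_w}.
\end{align*}
For real $t$, these are the belief after $w$ and the probability of the next observation.
Each $p_{wuy}$ satisfies \eqref{eq:ratio}, as does each component of $\pi_w$ that is not identically zero.
The bound does not depend on the length of $w$.

\emph{Step 2: Costs.}
The function
\begin{align*}
g_{wu}\triangleq\langle\pi_w,\ell(\cdot,u)\rangle-\gamma(\lambda-\beta)\sum_yp_{wuy}\Log p_{wuy}
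\end{align*}
is holomorphic on $\Omega$ and equals $g(\pi_w(t),u)$ for real $t$.
For $0<p\leq1$ and $|\delta|\leq1/6$,
\begin{align*}
|p(1+\delta)\Log(p(1+\delta))-p\log p|\leq|\delta|\,p\,(\log(1/p)+3).
\end{align*}
Summing over $y$ and using \eqref{eq:ratio} gives $|g_{wu}(t)-g_{wu}(\re t)|\leq3\theta\bar g$.

\emph{Step 3: Value iterates.}
Set $f_w^0\triangleq0$, and define
\begin{align*}
q_{wu}^i\triangleq g_{wu}+\gamma\sum_yp_{wuy}f_{wuy}^i,\qquad
f_w^{i+1}\triangleq-\tau\Log\sum_ue^{-q_{wu}^i/\tau}.
\end{align*}
We claim that, for all $i$ and $w$, the function $f_w^i$ is well defined and holomorphic on $\Omega$, with
\begin{align}
\label{eq:invariant}
|\re f_w^i|\leq K,\qquad|\im f_w^i|\leq\tau.
\end{align}
This is clear for $i=0$.
If it holds for $i$, then $|f_w^i|\leq2K$, and Steps 1 and 2 give
\begin{align*}
q_{wu}^i(t)=g_{wu}(\re t)+\gamma\sum_yp_{wuy}(\re t)f_{wuy}^i(t)+\varepsilon,
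\end{align*}
where $|\varepsilon|\leq3\theta\bar g+6\theta K\leq9\theta K=(1-\gamma)\tau$.
The first term is real, and the numbers $p_{wuy}(\re t)$ form a pmf in $y$.
Therefore
\begin{align*}
|\im q_{wu}^i|\leq\gamma\tau+(1-\gamma)\tau=\tau,\qquad|\re q_{wu}^i|\leq\bar g+\gamma K+\tau.
\end{align*}
Every $e^{-q_{wu}^i/\tau}$ thus has argument in $[-1,1]$.
Their sum is nonzero and has argument in the same interval, so $f_w^{i+1}$ is holomorphic and $|\im f_w^{i+1}|\leq\tau$.
The modulus of the sum is between $\cos1$ and $N_u$ times the largest modulus of a summand.
Since $\cos1>1/e$,
\begin{align*}
|\re f_w^{i+1}|\leq\bar g+\gamma K+\tau+\tau(1+\log N_u)=K,
\end{align*}
which proves \eqref{eq:invariant}.

For the empty word and real $t$, the number $f_w^i(t)$ is the $i$th value iterate at $\pi(t)$, and it converges to $V(\pi(t))$.
By \eqref{eq:invariant} and Montel's theorem, a subsequence converges locally uniformly on $\Omega$.
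Its limit is the required extension.
\end{IEEEproof}

PWLC functions cannot take advantage of this regularity.
If $V$ is not affine, its second derivative is bounded away from zero along some segment.
A PWLC function with $P$ pieces is affine on a subsegment of relative length at least $1/P$, so its error is at least of order $P^{-2}$.
We therefore turn to interpolation with signed weights.

\subsection{Stable Interpolation of Beliefs}

Interpolation preserves the contraction in \eqref{eq:bellman} if the absolute values of its weights sum to less than $1/\gamma$ (cf.\ \cite{Gordon}).
We achieve this by using a sinc series with a Gaussian multiplier, whose contour-integral analysis is classical \cite{SS}, to correct linear interpolation on a finer grid.

\begin{lemma}
\label{lem:scalar}
There is an absolute constant $\kappa_0\geq1$ with the following property.
Let $0<\theta\leq1$, let $n,m,R$ be positive integers, and let $\Gamma$ be the set of multiples of $\theta/(nm)$ in $[-R-2n,R+2n]$.
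For each $t\in[-R,R]$, there are explicit real weights $\omega_s(t)$, $s\in\Gamma$, such that
\begin{align*}
\sum_{s\in\Gamma}|\omega_s(t)|\leq1+\frac{\kappa_0}{m^2},\qquad
\Big|f(t)-\sum_{s\in\Gamma}\omega_s(t)f(s)\Big|\leq\frac{\kappa_0}{\theta}2^{-n}
\end{align*}
for every $f$ that is holomorphic with $|f|\leq1$ on the strip $|\im\zeta|<\theta$.
\end{lemma}
\begin{IEEEproof}
All implied constants in this proof are absolute.
Let $a\triangleq\theta/n$, and define
\begin{align*}
\varphi(v)\triangleq\sinc(v)\sinc(v/2)e^{-a^2v^2},\qquad
\mathcal Sf(t)\triangleq\sum_{j\in\mathbb Z:\,|ja|\leq R+2n}f(ja)\varphi(t/a-j).
\end{align*}
For real $t\notin a\mathbb Z$, the function
\begin{align*}
\zeta\mapsto\frac{f(\zeta)\,\sinc\big(\frac{t-\zeta}{2a}\big)\,e^{-(t-\zeta)^2}\sin(\pi t/a)}{(\zeta-t)\sin(\pi\zeta/a)}
\end{align*}
has residue $f(t)$ at $t$ and residue $-f(ja)\varphi(t/a-j)$ at $ja$.
We integrate it around rectangles with horizontal sides on $\im\zeta=\pm\theta/2$ and vertical sides through odd multiples of $a/2$.
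The Gaussian factor makes the vertical contributions vanish as the rectangles widen.
On the horizontal sides, $|\zeta-t|\geq\theta/2$ and $|\sin(\pi\zeta/a)|\geq\sinh(\pi n/2)$.
The sinc factor there is at most $e^{\pi n/4}$ in modulus, because $|\sinc v|\leq e^{\pi|\im v|}$.
Hence
\begin{align*}
f(t)-\sum_{j\in\mathbb Z}f(ja)\varphi(t/a-j)=O(\theta^{-1}e^{-\pi n/4})=O(\theta^{-1}2^{-n}).
\end{align*}
The left side is zero for $t\in a\mathbb Z$.
If $|t|\leq R+1$, the terms omitted from $\mathcal Sf(t)$ have $|t-ja|\geq n$.
They total $O(e^{-n^2})$, since $\sinc(v)\sinc(v/2)=O(1/(1+v^2))$ for real $v$.
Thus $f-\mathcal Sf=O(\theta^{-1}2^{-n})$ on $[-R-1,R+1]$.

Let $\Lambda$ denote piecewise-linear interpolation on $(a/m)\mathbb Z$, and define the weights by
\begin{align*}
\sum_{s\in\Gamma}\omega_s(t)f(s)\triangleq(\Lambda f+\mathcal Sf-\Lambda\mathcal Sf)(t).
\end{align*}
The error is $(f-\mathcal Sf)-\Lambda(f-\mathcal Sf)$, which gives the second bound.

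For the first bound, note that $\varphi(v)=O(1/(1+|v|^2))$ on $|\im v|\leq1$, uniformly in $a\leq1$.
Cauchy's estimate then gives $\varphi''(v)=O(1/(1+v^2))$ for real $v$.
By the error formula for linear interpolation, the coefficient of $f(ja)$ in $(\mathcal Sf-\Lambda\mathcal Sf)(t)$ is $O(m^{-2}/(1+(t/a-j)^2))$.
These coefficients have absolute sum $O(m^{-2})$, while those of $\Lambda f(t)$ have absolute sum $1$.
\end{IEEEproof}

We only need to interpolate at beliefs produced by the filter.
These lie in simplices with $r$ vertices, however many states there are.

\begin{lemma}
\label{lem:beliefs}
For each integer $n\geq1$, there is a set $\Xi\subset\Delta$ of rational base points with
\begin{align}
\label{eq:size}
|\Xi|\leq\kappa_rN_uN_yN_x^r\left(\frac{n^2}{\theta\sqrt{1-\gamma}}\right)^{r-1}
\end{align}
and the following property.
Whenever $p(y|\pi,u)>0$, there are weights $\omega_\xi(\pi,u,y)$, constructed without knowledge of $V$, such that
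\begin{gather*}
\sum_{\xi\in\Xi}|\omega_\xi(\pi,u,y)|\leq1+\frac{1-\gamma}{2},\\
\Big|V(\Pi(\pi,u,y))-\sum_{\xi\in\Xi}\omega_\xi(\pi,u,y)V(\xi)\Big|\leq e_n\triangleq\frac{\kappa_rK}{\theta}2^{-n}.
\end{gather*}
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{lem:scalar} with $R=2n+r$ and $m=\lceil2\sqrt{\kappa_0r/(1-\gamma)}\rceil$.
For each $(u,y)$, normalize the nonzero columns of $M_{uy}$ to be beliefs.
For each $r$-tuple $(v_1,\ldots,v_r)$ of these beliefs, with repetition allowed, take the points $\pi(s)$ of \eqref{eq:chart} with $s\in\Gamma^{r-1}\times\{0\}$.
Round each point to a rational belief within $4^{-n}$ in the $l^1$-norm, and let $\Xi$ be the set of rounded points.
Since $|\Gamma|\leq2(4n+r)nm/\theta+1$, we obtain \eqref{eq:size}.

The belief $\Pi(\pi,u,y)$ is a convex combination of the normalized columns of $M_{uy}$, which lie in an affine space of dimension at most $r-1$.
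By Carath\'eodory's theorem, it equals $\sum_{j=1}^r\alpha_jv_j$ for one of our tuples and some pmf $\alpha$.
Put
\begin{align*}
\tilde\alpha_j\triangleq(1-4^{-n})\alpha_j+4^{-n}/r,\qquad t_j\triangleq\log(\tilde\alpha_j/\tilde\alpha_r).
\end{align*}
Then $t_r=0$, $|t_j|\leq R$, and $\|\pi(t)-\Pi(\pi,u,y)\|_1\leq2\cdot4^{-n}$.
Give the rounded version of $\pi(s)$ the weight $\prod_{j<r}\omega_{s_j}(t_j)$, adding weights when points coincide.
The absolute values of these weights sum to at most
\begin{align*}
(1+\kappa_0/m^2)^{r-1}\leq e^{(1-\gamma)/4}\leq1+(1-\gamma)/2\leq2.
\end{align*}

By Theorem \ref{thm:analytic}, we may apply Lemma \ref{lem:scalar} to $V(\pi(\cdot))/(2K)$ one coordinate at a time.
Each of the $r-1$ errors is multiplied by at most $2$ by the other interpolations.
The total interpolation error for $V(\pi(t))$ is therefore at most $4(r-1)\kappa_0K\theta^{-1}2^{-n}$.
By Lemma \ref{lem:holder}, moving from $\Pi(\pi,u,y)$ to $\pi(t)$ adds at most $6K2^{-n}$, and rounding the base points adds at most $8K2^{-n}$.
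\end{IEEEproof}

\subsection{Exponentially Accurate Solutions}

Starting from $V_0\triangleq0$ on $\Xi$, consider the iteration
\begin{align}
\label{eq:iteration}
\begin{split}
Q_i(\pi,u)&\triangleq g(\pi,u)+\gamma\sum_yp(y|\pi,u)\sum_{\xi\in\Xi}\omega_\xi(\pi,u,y)V_i(\xi),\\
V_{i+1}(\xi)&\triangleq S(Q_i(\xi,\cdot)),\qquad\xi\in\Xi.
\end{split}
\end{align}
Only $|\Xi|$ values are stored, but $Q_i$ is defined at every belief.
We can now state our main error bound.

\begin{theorem}
\label{thm:rate}
Let $\nu<0$, $\beta,\lambda\in\mathbb R$, and $n\geq1$.
Take $\Xi$ from Lemma \ref{lem:beliefs}, so that \eqref{eq:size} holds, and let $\hat Q\triangleq Q_i$ with $i=\lceil2n/(1-\gamma)\rceil$.
Then
\begin{align*}
\|\hat Q-Q\|_\infty\leq\delta_n\triangleq\frac{\kappa_rK}{\theta(1-\gamma)}2^{-n}.
\end{align*}
Consequently, $|S(\hat Q(\pi,\cdot))-V(\pi)|\leq\delta_n$ for all $\pi\in\Delta$, and the stationary policy $\hat\mu(u|\pi)\propto e^{-\hat Q(\pi,u)/\tau}$ satisfies
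\begin{align*}
F_{\hat\mu}\leq F^*+\frac{2\delta_n}{1-\gamma}.
\end{align*}
\end{theorem}
\begin{IEEEproof}
Let $D_i\triangleq\max_{\xi\in\Xi}|V_i(\xi)-V(\xi)|$ and $\bar\gamma\triangleq(1+\gamma)/2$.
Since $\gamma(1+(1-\gamma)/2)\leq\bar\gamma$, Lemma \ref{lem:beliefs} and the nonexpansiveness of $S$ give
\begin{align}
\label{eq:recursion}
D_{i+1}\leq\|Q_i-Q\|_\infty\leq\bar\gamma D_i+e_n.
\end{align}
With $D_0\leq K$, it follows that $\|Q_i-Q\|_\infty\leq\bar\gamma^{i}K+2e_n/(1-\gamma)$.
Our choice of $i$ gives $\bar\gamma^i\leq e^{-n}$, which proves the bounds on $\hat Q$ and $V$.

The pmf $\hat\mu(\cdot|\pi)$ attains $S(\hat Q(\pi,\cdot))$, so
\begin{align*}
\langle\hat\mu(\cdot|\pi),Q(\pi,\cdot)\rangle+\gamma\nu H(\hat\mu(\cdot|\pi))\leq S(\hat Q(\pi,\cdot))+\delta_n\leq V(\pi)+2\delta_n.
\end{align*}
The bound on $F_{\hat\mu}$ now follows from \eqref{eq:regret}.
\end{IEEEproof}

For a given problem with $\nu<0$, accuracy $\epsilon$ therefore needs only $O(\log^{2r-2}(1/\epsilon))$ base points.
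This includes the error of solving the belief MDP, and it requires no concavity of $g$ or $V$.

\section{Complexity Threshold}
\label{sec:complexity}

We now convert Theorem \ref{thm:rate} into running-time bounds for all weights.
We then show that its sign condition and the bound on the rank are both needed for high-precision solution in polynomial time.

\subsection{Polynomial-Time Solutions}

\begin{theorem}
\label{thm:algorithm}
Fix a bound on the rank $r$.
There is a deterministic algorithm that solves \eqref{eq:problem} to accuracy $\epsilon$, for any rational $\beta,\lambda,\nu$, in time polynomial in the input length, $\log(1/\epsilon)$, $1/(1-\gamma)$, and
\begin{enumerate}
\item the ratio $\bar g/(\gamma|\nu|)$, if $\nu<0$;
\item the ratio $\bar g/\epsilon$, if $\nu\geq0$.
\end{enumerate}
In the second case, the returned policy is deterministic.
\end{theorem}
\begin{IEEEproof}
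Suppose first that $\nu<0$.
By \eqref{eq:constants},
\begin{align*}
\frac1\theta=\frac{9(\bar g/\tau+2+\log N_u)}{(1-\gamma)^2}.
\end{align*}
We may replace $\theta$ by a rational number in $[\theta/2,\theta]$, since this only narrows the strip.
Choose $n$ so that $\delta_n\leq\epsilon(1-\gamma)/8$.
Then $n$, $|\Xi|$, and the number of iterations in \eqref{eq:iteration} can all be taken polynomial in the stated quantities.

It remains to account for finite precision.
The base points have polynomial bit length.
At a rational belief, both $p(y|\pi,u)$ and $\Pi(\pi,u,y)$ can be computed exactly.
The Carath\'eodory representation can also be found exactly, by solving a linear system for each independent set of at most $r$ columns.
The remaining operations are arithmetic and evaluations of elementary functions, which take time polynomial in the number of bits requested \cite{Brent}.
In evaluating $S$ and $\hat\mu$, we first subtract the smallest component of the argument, so that the sum of exponentials lies in $[1,N_u]$.

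The weights are Lipschitz in $t$ with polynomially bounded constants, and the iterates are bounded by \eqref{eq:recursion}.
Polynomially many bits thus suffice to perform each backup with error at most $\epsilon(1-\gamma)^2/32$.
This error adds to $e_n$ in \eqref{eq:recursion}, so the computed $\hat Q$ is within $\epsilon(1-\gamma)/4$ of $Q$.
The associated policy loses at most $\epsilon/2$.
Entropy is H\"older continuous, so by \eqref{eq:regret} rounding its probabilities to polynomially many bits loses at most another $\epsilon/2$.
We estimate $F^*$ by $F_0+E[S(\hat Q(\pi_0,\cdot))]$, where the expectation has at most $N_y$ terms.

Now suppose that $\nu\geq0$, so that $S$ is the minimum.
Let $Q^\tau$ solve \eqref{eq:bellman} with the same $g$ at temperature $\tau=\epsilon(1-\gamma)^2/(4N_u)$.
The two versions of $S$ differ by at most $\tau\log N_u$, so
\begin{align}
\label{eq:smoothing}
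\|Q^\tau-Q\|_\infty\leq\frac{\tau\log N_u}{1-\gamma}\leq\frac{\epsilon(1-\gamma)}{4}.
\end{align}
The first case, applied to $Q^\tau$, yields $\hat Q$ within $\epsilon(1-\gamma)/2$ of $Q$ in the stated time.
This gives the estimate of $F^*$.
By \eqref{eq:regret}, the policy that minimizes $\hat Q(\pi,\cdot)$ loses at most $\epsilon$.
\end{IEEEproof}

\subsection{Necessity of the Sign and Rank Conditions}

We use the NP-complete problems 3SAT and exact cover by 3-sets \cite{GJ}.
Our encoding of sets by products of primes is the usual one for the subset-product problem.

\begin{theorem}
\label{thm:hard}
Fix rational $\beta,\lambda,\nu$ and $\gamma\in(0,1)$.
Unless $\mathrm P=\mathrm{NP}$, no deterministic algorithm with running time polynomial in the input length, $\bar g$, and $\log(1/\epsilon)$ can do any of the following:
\begin{enumerate}
\item for $\nu\geq0$, compute $F^*$ to within $\epsilon$ for all models with $N_x=N_u=2$;
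\item for $\nu\geq0$, return a policy with $F_\mu\leq F^*+\epsilon$ for all models with $r\leq2$ and $N_u=2$;
\item for $\nu<0$, compute $F^*$ to within $\epsilon$ for all models with $N_u=2$ and unrestricted rank.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Part 1.}
Let $E_1,\ldots,E_s$ be distinct 3-element subsets of $\{1,\ldots,3q\}$, with $q,s\geq1$.
Let $Z$ be the number of subfamilies that partition $\{1,\ldots,3q\}$.
Deciding whether $Z>0$ is NP-complete.
With $p_i$ the $i$th prime, put
\begin{align*}
a_y\triangleq\prod_{i\in E_y}p_i,\qquad b\triangleq\prod_{i=1}^{3q}p_i,\qquad D\triangleq\sum_{y=1}^sa_y.
\end{align*}

The state is constant in time and uniform on $\{1,2\}$, and $Y_0$ is constant.
Under both controls, $B^{1,y}=a_y/D$ and $B^{2,y}=1/D$ for $1\leq y\leq s$.
One more symbol, $0$, has $B^{1,0}=0$ and $B^{2,0}=1-s/D$.
For $j\in\{b-1,b,b+1\}$, let $F_j^*$ be the optimal cost when
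\begin{align*}
c_T=0,\qquad c(\cdot,1)=0,\qquad c(1,2)=\frac1{2b},\qquad c(2,2)=-\frac j{2b}.
\end{align*}
These instances have polynomial length, and $\bar g=O(1+\log N_y)$.

The controls do not affect the beliefs, so the terms in \eqref{eq:additive} weighted by $\beta$ and $\lambda$ depend on neither the policy nor $j$.
Since $\nu\geq0$, it is optimal at each time to choose a control of least conditional expected cost.
Histories containing the symbol $0$ identify state $2$, and their contribution is affine in $j$.
Up to a function affine in $j$, the cost $F_j^*$ is therefore
\begin{align*}
\sum_{k=0}^\infty\frac{\gamma^{k+1}}{4bD^k}\sum_{y_1,\ldots,y_k=1}^s\min\{0,\,a_{y_1}\cdots a_{y_k}-j\}.
\end{align*}
For an integer $P$, the quantity
\begin{align*}
2\min\{0,P-b\}-\min\{0,P-b+1\}-\min\{0,P-b-1\}
\end{align*}
is $1$ if $P=b$ and $0$ otherwise.
By unique factorization, $a_{y_1}\cdots a_{y_k}=b$ exactly when $k=q$ and $E_{y_1},\ldots,E_{y_q}$ form a partition.
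Hence
\begin{align}
\label{eq:count}
2F_b^*-F_{b-1}^*-F_{b+1}^*=\sigma Z,\qquad\sigma\triangleq\frac{\gamma^{q+1}q!}{4bD^q}.
\end{align}
The number $\sigma$ has polynomial bit length.
Three estimates of accuracy $\epsilon=\min\{1,\sigma\}/16$ determine $Z$.

\emph{Part 2.}
Take four copies of the preceding model, labeled by $(u,i)\in\{1,2\}\times\{-1,1\}$.
The copies $(1,i)$ use $j=b$, and the copies $(2,i)$ use $j=b+i$.
Add a known initial state that is never revisited.
From it, control $u$ leads to copy $(u,i)$, with $i$ and the state within the copy chosen independently and uniformly.
Each subsequent observation also reports the label of the copy, so $r\leq2$.
At the initial state, control $1$ costs $0$ and control $2$ costs $\sigma/(4\gamma)$.

By symmetry, the entropy terms are the same after either initial control.
The calculation leading to \eqref{eq:count} gives
\begin{align*}
Q(\pi_0,1)-Q(\pi_0,2)=\sigma Z/2-\sigma/4.
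\end{align*}
Control $2$ is thus better exactly when $Z>0$, and the gap is at least $\sigma/4$ in either case.
By \eqref{eq:regret}, a policy within $\sigma/16$ of optimal chooses the worse control with probability at most $1/4$.
Its initial pmf decides whether $Z>0$.

\emph{Part 3.}
Take a 3SAT formula with $q\geq1$ variables and $s$ clauses.
The state contains a constant, uniformly distributed, unobserved clause index.
It also contains the time up to $q$, the latest bit, and a flag.
Each of the first $q$ transitions draws a fair bit, which is observed and assigned to the next variable.
The flag records whether the hidden clause has been satisfied.
After time $q$, the chain enters an absorbing state.
There are $O(qs)$ states, and the controls affect neither the transitions nor the observations.

All costs are zero except that of control $2$ at time $q$.
This is $-|\nu|(q+2)$ if the clause is satisfied and $(2s-1)|\nu|(q+2)$ otherwise.
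If the observed assignment violates $W$ clauses, its conditional expectation is $|\nu|(q+2)(2W-1)$.
Let $\tilde F^*$ be the optimal cost when this cost is replaced by the constant $|\nu|(q+2)$.
Each decision can be optimized separately, so
\begin{align*}
F^*-\tilde F^*=\gamma^q\tau\,E\left[\log\big(1+e^{-(q+2)}\big)-\log\big(1+e^{-(q+2)(2W-1)}\big)\right].
\end{align*}
If the formula is unsatisfiable, then $W\geq1$ and this difference is nonnegative.
Otherwise $P(W=0)\geq2^{-q}$, and the difference is at most
\begin{align*}
\gamma^q\tau\big(e^{-(q+2)}-2^{-q}(q+2)\big)\leq-\gamma^q\tau2^{-q}.
\end{align*}
In both instances $\bar g$ is polynomially bounded, and polynomially many bits distinguish the two cases.
\end{IEEEproof}

The polynomial dependence on $\bar g/(\gamma|\nu|)$ in Theorem \ref{thm:algorithm} likewise cannot be made polylogarithmic unless $\mathrm P=\mathrm{NP}$.
Otherwise, the exponentially small temperature in \eqref{eq:smoothing} would solve the instances of Part 1 in polynomial time.

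\section{Operational Interpretations and Relationships}
\label{sec:interp}

\subsection{Active State Estimation With a Price on Control Information}

A negative $\nu$ can express a nonnegative information cost.
Let $a$ be a strictly positive reference pmf on $\mathcal U$.
Charging $|\nu|$ times the relative entropy of $\mu_k$ with respect to $a$ at each step is the same as using the weight $\nu<0$ and adding $-|\nu|\log a(u)$ to $c(x,u)$.
This is the control-information cost of \cite{Rubin}.

Theorem \ref{thm:rate} therefore covers the estimation and compression objectives of \cite{MN}, with any $\beta,\lambda\geq0$, once control information has a positive price.
It also covers trajectory obfuscation ($\beta<0$) with such a price, and maximization of the joint entropy ($\beta=\lambda=\nu<0$).

\subsection{Relationship to Linear Costs and Other Analyticity Results}

The line $\beta=\lambda$ is distinguished in \cite{MN} because the belief-state cost is linear there.
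It plays no role in our threshold.
The linear problems with $\beta=\lambda=\nu\geq0$ are NP-hard to solve to high precision, whereas the nonlinear problems with $\beta\neq\lambda$ and $\nu<0$ are covered by Theorem \ref{thm:algorithm} at fixed rank.
The hardness in \eqref{eq:count} comes from the corners created by minimizing over controls, and a positive temperature removes them.

Complex extensions of matrix products go back to Ruelle's work on Lyapunov exponents \cite{Ruelle}, and Han and Marcus used them for entropy rates of hidden Markov models \cite{HM}.
Those results concern analyticity in the parameters of uncontrolled models, under positivity or contraction conditions.
Theorem \ref{thm:analytic} concerns the optimized value as a function of the belief.
Its additional step is the invariant \eqref{eq:invariant}, which carries the extension through arbitrarily many optimizations.

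\section{Conclusion}
\label{sec:conclusion}

We have extended ERPOMDPs to weights of arbitrary sign and shown that a negative control-entropy weight makes their value functions analytic in logarithmic belief coordinates.
At fixed rank, this gives policies and values in time polynomial in the number of bits of accuracy, the input length, the mean horizon, and the cost-to-temperature ratio.
For every nonnegative control-entropy weight, high-precision solution is NP-hard from rank two onward.
We have not optimized the exponents in \eqref{eq:size} or tested the method numerically.

\end{document}
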